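# When Is a Random Forest Gaussian? The Jackknife and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when Gaussian error bars for bagged predictors and random forests are justified. The base learner is any symmetric rule with finite variance, trained on full bootstrap samples or on subsamples. We assume that the correlation between two base learners is not too small; for the bootstrap, this means that it stays bounded away from zero. We then show that predictions from overlapping training sets are jointly asymptotically normal if and only if a Lindeberg condition holds and the jackknife estimate of variance concentrates around its own mean. The jackknife need not be consistent, and the Hájek projection need not dominate. Under the correlation and Lindeberg conditions we also prove a zero–one law: if a leave-two-out statistic of the forest is vanishingly small with non-vanishing probability, then the central limit theorem holds. Normality can thus be certified, asymptotically, from one dataset. In this Gaussian case we construct a consistent estimate of variance and asymptotically exact intervals for the expected prediction.

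## 1. Introduction

Bagged learners (Breiman, 1996) and random forests (Breiman, 2001) are often reported with error bars. Wager, Hastie and Efron (2014), building on Efron (1992, 2014), showed how to obtain these from the trees of the forest itself. Two steps in their analysis are heuristic. They turn a standard error into a Gaussian interval, and they read a small coefficient of variation of the variance estimate as a sign that the estimate is reliable. Later theory has justified these steps by showing that certain subsampled forests are nearly linear in the data.

Bootstrap forests need not be nearly linear. Grow Breiman's forest to full depth on one uniform feature and a pure-noise response, and average its predictions over the feature space. In the limit, first-order effects explain only 81% of the variance, and the jackknife is 27% too large. Yet the prediction is asymptotically normal, and the jackknife reports almost the same number on almost every training set.

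We show that these last two facts are linked. Call the jackknife *stable* if its ratio to its own mean tends to one. Suppose that the tree correlation is not too small and that no single observation has much influence. Then a stable jackknife forces the bagged predictor to be asymptotically normal, whatever the base learner. Conversely, under the correlation condition, joint normality across overlapping training sets forces stability.

For general statistics, stability does not imply normality. If $\bar Z$ is the average of $n$ random signs, then $|\bar Z|$ has a stable jackknife and a half-normal limit. The jackknife measures the squared length of a gradient, so stability is an approximate eikonal equation $|\nabla f|=c$. The function $|x|$ solves this equation by having a corner. Bagging with non-negligible tree correlation rules out corners, and does so uniformly in the dimension.

Stability is a property of repeated sampling, so it may seem impossible to check with one training set. Our second result says otherwise. Under the same two assumptions, a forest cannot look stable on a fixed fraction of datasets unless it is stable. This gives a diagnostic for normality. When stability holds, the upward bias of the jackknife can also be removed by extrapolation.

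Section 2 states the results and Section 3 gives examples. Section 4 proves two facts about polynomials, which Section 5 applies to bagged predictors. Section 6 analyzes the variance estimate.

### 1.1 Related Work

Central limit theorems for subsampled ensembles are given by Mentch and Hooker (2016), Wager and Athey (2018), Peng, Coleman and Mentch (2022), and DiCiccio and Romano (2022). Peng, Mentch and Stefanski (2021) and Juergens (2025) prove consistency of jackknife-type estimates. For infinite ensembles, these results rest on dominance of the Hájek projection.

Unbiased variance estimates exist for subsamples of size $s\le n/2$ (Wang and Lindsay, 2014), and Xu, Zhu and Shao (2022) prove their ratio consistency for $s=o(\sqrt n)$ under further conditions. RoyChowdhury and Lam (2026) obtain intervals from few trees when $s=o(n^{1/4})$. We know of no earlier necessary and sufficient condition for normality that covers general learners under the full bootstrap.

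For independent sums, the link between normality and stability of the sum of squares is due to Raikov (1938). Nualart and Ortiz-Latorre (2008) prove an analogue on a single Wiener chaos. Their argument uses an eigenfunction identity that is lost when several orders of interaction are mixed, as they are in a forest. Herry, Malicet and Poly (2024) describe the limit laws of polynomials of bounded degree.

That a small Hessian implies normality is the principle behind second-order Poincaré inequalities (Chatterjee, 2009; Nourdin, Peccati and Reinert, 2009). We use it in a product-space form close to Chatterjee (2008). The new steps are to derive a small Hessian from the length of the gradient alone, and to prove the zero–one law.

## 2. Normality and the Stability of the Jackknife

Let $Z=(Z_1,\dots,Z_n)$ be i.i.d. The distribution and the learner may change with $n$, and all results hold along any sequence of sample sizes tending to infinity. We consider two resampling schemes.

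- **Subsampling.** Draw $s\le pn$ examples without replacement, where $p<1$ is fixed. Put $p_n=s/n$.
- **The bootstrap.** Draw $n$ examples with replacement. Put $p=p_n=2/3$.

Let $S\subseteq[n]$ be the set of indices drawn, and let $M=|S|$. Let $t^*$ be the real-valued output of a base learner on the resample. The learner is symmetric in its examples and may use auxiliary noise. Write
$$\hat\theta=E_*[t^*],\qquad V=\operatorname{Var}\hat\theta>0,\qquad v=\operatorname{Var}t^*<\infty,\qquad \rho=V/v .$$
Here $E_*$ conditions on the data, both variances are unconditional, and $\rho$ is the correlation between two trees. Our intervals target $E\hat\theta$.

With $\hat\theta_{(-i)}=E_*[t^*\mid i\notin S]$, the jackknife-after-bootstrap estimate is
$$\hat V_J=\sum_{i=1}^n\hat\Delta_i^2,\qquad \hat\Delta_i=\frac1n\sum_{j=1}^n\hat\theta_{(-j)}-\hat\theta_{(-i)} .$$
We omit the factor $(n-1)/n$ and use the classical centering. Wager et al. (2014) center at $\hat\theta$, which is the same under subsampling and can only enlarge the estimate under the bootstrap.

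**Assumptions.** We use two conditions.

> **(A1)** There is a constant $\kappa$ such that $\rho\ge p_n^{\kappa}$.
>
> **(A2)** $E[\max_i\hat\Delta_i^2]/V\to0$.

For the bootstrap, (A1) says that $\rho$ is bounded away from zero. For bounded learners with $s\le n^\beta$ and $\beta<1$, it holds as soon as $V$ exceeds some negative power of $n$. The usual sufficient condition for Hájek dominance, $v/(n\zeta_1)\to0$ with $\zeta_1$ the variance of the learner's first projection, implies (A1) with $\kappa=2$, because $V\ge s^2\zeta_1/n$. Condition (A2) is a Lindeberg condition.

**A second-order jackknife.** For $T\subseteq[n]$ with $|T|\ge pn$, the forest restricted to $T$ is
$$\hat\theta_T=\sum_m P(M=m\mid M\le pn)\;E_*[t^*\mid M=m,\ S\subseteq T]. \tag{1}$$
It averages the trees that use only examples from $T$, holding the law of $M$ fixed. Define an $n\times n$ matrix and a scalar by
$$\hat H_{ij}=\hat\theta_{[n]}-\hat\theta_{[n]\setminus\{i\}}-\hat\theta_{[n]\setminus\{j\}}+\hat\theta_{[n]\setminus\{i,j\}},\qquad \hat\lambda=\frac{\|\hat H\|_{op}}{\hat V_J^{1/2}},$$
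with $\hat\lambda=\infty$ if $\hat V_J=0$. Like $\hat V_J$, these depend only on the trees of the infinite forest and their in-bag sets.

**Theorem 1.** *Under (A1), the following are equivalent.*

*(a) Condition (A2) holds and $\hat V_J/E\hat V_J\to_p1$.*

*(b) Condition (A2) holds and $\hat\lambda\to_p0$.*

*(c) $E\|\hat H\|_{op}^2/V\to0$.*

*(d) For every $\delta\in(0,1)$ the following holds. Let $\hat\theta'$ be the prediction after each observation is independently replaced by a fresh one with probability $\delta$. Then every subsequential limit law of $V^{-1/2}(\hat\theta-E\hat\theta,\ \hat\theta'-E\hat\theta)$ is bivariate normal with $N(0,1)$ marginals.*

*In particular, each condition implies $(\hat\theta-E\hat\theta)/\sqrt V\Rightarrow N(0,1)$.*

The converse direction needs pairs. The bagged nearest-neighbor rule on pure Gaussian noise is exactly normal, but it violates (A2).

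**A zero–one law.** The convergence in (a) or (b) need only be known on an event of non-vanishing probability.

**Theorem 2.** *Assume (A1) and (A2), and let $\epsilon_n\to0$. Suppose that either*
$$\liminf_n P(\hat\lambda\le\epsilon_n)>0\qquad\text{or}\qquad\liminf_nP\big(|\hat V_J/V-c_n|\le\epsilon_n\big)>0\ \text{ for some constants }c_n .$$
*Then (a)–(d) hold.*

Thus, if (a) fails along every subsequence, then $\hat\lambda$ is bounded away from zero in probability and no limit law of $\hat V_J/V$ has an atom. An analyst who reports an interval only when $\hat\lambda$ is small is therefore protected without assuming stability.

**Corollary 3.** *Assume (A1) and (A2), and let $z$ be the $1-\alpha/2$ normal quantile. Then*
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ P\Big(\hat\lambda\le\epsilon\ \text{ and }\ |\hat\theta-E\hat\theta|>z\hat V_J^{1/2}\Big)\le\alpha .$$

If the jackknife is stable, then by (b) the check is passed with probability tending to one, for each fixed $\epsilon$.

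**Removing the bias.** A stable jackknife can still be too large. We correct it by combining the little bags of Sexton and Laake (2009) with extrapolation; linear extrapolation of variance estimates appears in Wang and Chen (2015).

Fix $r_0\in(p,1)$ and distinct $r_1,\dots,r_K\in[r_0,1)$. Let $\hat\theta^b$ be an ordinary forest with $b$ trees. For each $l$, draw $L$ independent sets $T$ by keeping each index with probability $r_l$. In the exponentially unlikely event that $|T|<n(p+r_0)/2$, use $[n]$ instead. Approximate each $\hat\theta_T$ by an average $\hat\theta_T^b$ of $b$ trees drawn as in (1). Let $\hat J_l$ be the mean of the $L$ values $(\hat\theta^b_T-\hat\theta^b)^2$, and set
$$\hat V_K=\sum_{l=1}^Kw_l\hat J_l,\qquad w_l=\frac{(r_l-p)^K}{(1-r_l)\prod_{1\le m\le K,\ m\ne l}(r_l-r_m)} . \tag{2}$$

**Theorem 4.** *Assume (A1) and any of (a)–(d). Let $\gamma=2p/(p+r_0)<1$. If $K$ is fixed, $L\to\infty$ and $b\rho\to\infty$, then*
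$$\Big|\frac{\hat V_K}{V}-1\Big|\le\frac{4p^{1-\kappa}}{1-p}\,\gamma^K+o_p(1).$$
*Consequently, if $K\to\infty$ slowly enough, then $\hat V_K/V\to_p1$, and $\hat\theta^b\pm z\hat V_K^{1/2}$ covers $E\hat\theta$ with probability tending to $1-\alpha$.*

For fixed $K$, any budget of trees growing faster than $1/\rho$ is enough. This is the usual requirement for the Monte Carlo error of the prediction itself to be negligible.

**Remark: The Infinitesimal Jackknife.** Under subsampling, $\operatorname{Cov}_*[1\{i\in S\},t^*]=(1-s/n)\hat\Delta_i$. The infinitesimal jackknife is then a deterministic multiple of $\hat V_J$ and can replace it in (a). We make no claim about it under the bootstrap.

## 3. Examples

The calculations for this section are in Appendix B.

### 3.1 A Stable Forest That Is Not Linear

Let $X_i\sim U[0,1]$ and $Y_i\sim N(0,1)$ be independent. Let $t^*$ be the integral over $[0,1]$ of a regression tree grown to full depth on a bootstrap sample, with splits at midpoints. Then $\rho\to0.519$ and condition (c) holds. Writing $p_0=1-e^{-1}$,
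$$nV\to\frac12+\frac1{2-p_0}\approx1.231,\qquad n\hat V_J\to_p\frac12+\frac2{(2-p_0)^2}\approx1.569,$$
while $n$ times the variance of the Hájek projection tends to $1$. The nominal 95% jackknife interval has limiting coverage 97.3%. The interval of Theorem 4 is asymptotically exact.

### 3.2 Bagged Polynomials

Let the $Z_i$ be fair signs and let $G\sim N(0,1)$. For every non-constant polynomial $h$, there is a bootstrap-bagged learner satisfying (A1) and (A2) with
$$(\hat\theta,\hat V_J)\Rightarrow\big(h(G),\,h'(G)^2\big). \tag{3}$$

For $h(x)=x^2$, the jackknife is unstable and the nominal 95% interval has limiting coverage 81%. The variance-of-variance formula of Wager et al. (2014), applied to the $\hat\Delta_i$, does not detect this. It is bounded by $\sum_i\hat\Delta_i^4$, which is $o_p(V^2)$ whenever (A1) and (A2) hold. By Theorem 2, the statistic $\hat\lambda$ does detect it.

The same family shows that, for the bootstrap, the lower bound in (A1) cannot be allowed to tend to zero at any rate.

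**Proposition 5.** *For every sequence $\rho_n\to0$ there is a bootstrap-bagged learner with $\rho\ge\rho_n$ for large $n$ that satisfies (a), but for which $(\hat\theta-E\hat\theta)/\sqrt V$ has a non-normal limit.*

## 4. Polynomials with Small Influences

Let $h(x)=\sum_{B}h_Bx_B$, where $x_B=\prod_{j\in B}x_j$, be a multilinear polynomial with coefficients in a Euclidean space. Throughout, $|\cdot|$ is the Euclidean norm, which for matrices and tensors is the Frobenius norm. Put
$$N_R(h)=\sum_BR^{|B|}|h_B|^2,\qquad I(h)=\max_j\sum_{B\ni j}|h_B|^2 .$$
A sequence of such polynomials, in arbitrary dimensions, is *admissible* if $N_R(h)$ is bounded for some $R>1$ and $I(h)\to0$. If $h$ is admissible, then so is $\nabla h$, with any smaller $R>1$. From now on, $\xi$ is a vector of independent fair signs and $G$ is a standard Gaussian vector.

We use hypercontractivity in the following form (O'Donnell, 2014, Chapters 9–10). If the inputs are independent with mean zero, variance one and uniformly bounded fourth moments, and $h$ has degree at most $k$, then
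$$E|h|^4\le C_k(E|h|^2)^2 . \tag{4}$$
The vector case follows from the scalar case by Minkowski's inequality. The terms of degree above $k$ have second moment at most $R^{-k}N_R(h)$. Hence $|h(\xi)|^2$ is uniformly integrable over any class on which $N_R$ is bounded.

Below, $q$ denotes either $q(y)=|y|^2$ or, for symmetric matrices, $q(y)=\operatorname{tr}y^4$. The first lemma is a version of the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma 6.** *If $h$ is admissible, then the pairs $(q(h(\xi)),q(h(-\xi)))$ and $(q(h(G)),q(h(-G)))$ are tight and have the same limit laws along subsequences.*

*Proof.* Let $g(x)=(h(x),h(-x))$ and $\Psi(y,y')=\psi(q(y),q(y'))\,\chi(|y|^2+|y'|^2)$, where $\psi$ and $\chi$ are smooth with compact support. Since $E|g|^2$ is bounded, it suffices to show that $E\Psi(g(\xi))-E\Psi(g(G))\to0$.

The first three derivatives of $\Psi$ are bounded as multilinear forms, independently of the dimension. At a cost $O(R^{-k/2})$, we may therefore truncate $g$ at degree $k$. Now replace $\xi_j$ by $G_j$ one coordinate at a time. The first two moments agree, so by Taylor's theorem and (4), step $j$ costs at most $CE|\partial_jg|^3\le C_k'(E|\partial_jg|^2)^{3/2}$. The total is at most $C_k'\,kN_1(g)I(g)^{1/2}\to0$. ∎

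### 4.1 Rigidity

Smooth solutions of $|\nabla f|=c$ on all of Euclidean space are affine; see Caffarelli and Crandall (2010). We need a version in which the equation holds only approximately, only at most points, and in growing dimension. Such an $f$ need not be close to affine, but its Hessian must have small operator norm.

**Proposition 7.** *Let $f$ be real-valued and admissible, and let $c_n\ge0$ be bounded. If $|\nabla f(\xi)|-c_n\to_p0$, then $\|\nabla^2f(\xi)\|_{op}\to_p0$.*

*Proof.* For symmetric $y$,
$$\|y\|_{op}^4\le\operatorname{tr}y^4\le\|y\|_{op}^2|y|^2. \tag{5}$$
By Lemma 6, we may thus replace $\xi$ by $G$ in both the hypothesis and the conclusion. Fix $a>0$ with $1+a<R$, and fix a radius $\Lambda$. All suprema below are over $|z|\le\Lambda$.

*Step 1: bounds on a ball.* For multilinear $h$ we have $h(y+z)=\sum_B\partial_Bh(y)z_B$. Also $\sum_Ba^{-|B|}z_B^2\le e^{|z|^2/a}$. By Cauchy–Schwarz,
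$$E\sup_z|h(G+z)|^2\le e^{\Lambda^2/a}\sum_Ba^{|B|}E|\partial_Bh(G)|^2=e^{\Lambda^2/a}N_{1+a}(h).$$
In particular, $\Theta=\sup_z|\nabla^3f(G+z)|$ is tight.

Write $G=y+\sqrt\delta\,G'$, where $y\sim N(0,(1-\delta)\mathrm{Id})$ is independent of the standard Gaussian vector $G'$. Then $\partial_Bh(y)=E[\partial_Bh(G)\mid y]$. Take $h=\nabla f$ and $W=\sup_z|h(G+z)-h(y+z)|$. The same argument gives
$$EW^2\le e^{\Lambda^2/a}\sum_B\big[(1+a)^{|B|}-(1+a-\delta)^{|B|}\big]|h_B|^2\le C_\Lambda\delta .$$

*Step 2: the equation holds on the whole ball.* Let $u(x)=\big||\nabla f(x)|-c_n\big|$ and $\bar u=\sup_zu(G+z)$. Let $z^*$, a measurable function of $y$, maximize $u(y+z)$ over the ball. Then $\bar u\le u(G+z^*)+2W$.

Given $y$, the density of $G+z^*$ with respect to the law of $G$ has second moment at most $e^{\Lambda^2/\delta}$. For every $\eta>0$, therefore,
$$P\big(u(G+z^*)>\eta\big)\le e^{\Lambda^2/(2\delta)}\,P\big(u(G)>\eta\big)^{1/2}\to0 .$$
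Letting $n\to\infty$ and then $\delta\to0$ gives $\bar u\to_p0$.

*Step 3: comparison with cones.* Let $g(z)=f(G+z)$, which is $(c_n+\bar u)$-Lipschitz on the ball. The ball contains a point $z_1$ with $g(z_1)\ge g(0)+(c_n-\bar u)\Lambda$. Indeed, if $c_n\le\bar u$ we take $z_1=0$, and otherwise we follow $\nabla g/|\nabla g|$ from the origin for time $\Lambda$. For $z$ in the ball,
$$|z-z_1|+|z+z_1|\le2\sqrt{\Lambda^2+|z|^2}\le2\Lambda+|z|^2/\Lambda .$$
Combining this with $g(\pm z)\ge g(z_1)-(c_n+\bar u)|z_1\mp z|$, we get
$$g(z)+g(-z)-2g(0)\ge-4\bar u\Lambda-(c_n+\bar u)|z|^2/\Lambda .$$
The same bound holds for $-g$. Taylor's theorem at $|z|=\eta\le\Lambda$ now gives
$$\|\nabla^2f(G)\|_{op}\le\frac{c_n+\bar u}{\Lambda}+\frac{4\bar u\Lambda}{\eta^2}+\frac{\Theta\eta}3 .$$
Let $n\to\infty$, then $\eta\to0$, then $\Lambda\to\infty$. ∎

### 4.2 Analytic Continuation

For bounded degree, the next result can be deduced from the anti-concentration inequality of Carbery and Wright (2001). Our polynomials have unbounded degree, so we use analyticity along a Gaussian rotation.

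**Proposition 8.** *Let $h$ be admissible, let $c_n$ be bounded, and let $\epsilon_n\to0$. For every $\eta>0$,*
$$P\big(|q(h(\xi))-c_n|\le\epsilon_n,\ \ |q(h(-\xi))-c_n|\ge\eta\big)\to0 .$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $G_\varphi=G\cos\varphi+G'\sin\varphi$ for complex $\varphi$. Extend $q$ to complex arguments as a polynomial, so that $|q(y)|\le1+|y|^4$. Then $\Phi_n(\varphi)=q(h(G_\varphi))-c_n$ is entire.

The coordinates of $G_\varphi$ are independent and centered, with mean squared modulus $\cosh(2\operatorname{Im}\varphi)$. On the strip $\Omega=\{\cosh(2\operatorname{Im}\varphi)<R\}$, we therefore have $E|h(G_\varphi)|^2\le N_R(h)$. The function $|h(G_\varphi)|^2$ is subharmonic, so its supremum over any compact subset of $\Omega$ has bounded mean. By Montel's theorem, the $\Phi_n$ are tight in the space of holomorphic functions on $\Omega$.

Let $\Phi$ be a limit in law, along a subsequence on which $c_n$ also converges. Either $\Phi\equiv0$, or $\Phi$ has countably many zeros. By Fubini's theorem, $P(\Phi(\varphi)=0,\ \Phi\not\equiv0)=0$ for almost every real $\varphi$. The law of $\Phi$ is invariant under real shifts, so this also holds at $\varphi=0$. Hence
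$$P\big(\Phi(0)=0,\ \Phi(\pi)\ne0\big)=0 .$$
Since $G_0=G$ and $G_\pi=-G$, Lemma 6 shows that $(q(h(\xi))-c_n,\ q(h(-\xi))-c_n)\Rightarrow(\Phi(0),\Phi(\pi))$. Apply the portmanteau theorem to the closed sets $\{|x|\le\epsilon,\ |x'|\ge\eta\}$ and let $\epsilon\to0$. Every subsequence has a further subsequence of this kind, which proves the claim. ∎

**Corollary 9.** *For $R>1$ and $\eta>0$ there is a constant $C$ such that every multilinear $h$ satisfies*
$$E|h(\xi)|^2\le\eta N_R(h)+C\,I(h)+C\,E\big[|h(\xi)||h(-\xi)|\big].$$

*Proof.* Otherwise there is a sequence with $N_R(h)=1$, $E|h(\xi)|^2>\eta$, $I(h)\to0$ and $E[|h(\xi)||h(-\xi)|]\to0$. The smaller of $|h(\xi)|$ and $|h(-\xi)|$ then tends to zero in probability. By Proposition 8 and symmetry, both do. Uniform integrability gives $E|h(\xi)|^2\to0$, a contradiction. ∎

## 5. The Sampling Distribution of a Bagged Predictor

### 5.1 ANOVA Notation

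Let $X=X(Z)$ be square integrable, with values in a Euclidean space. Write $X=\sum_{A\subseteq[n]}X_A$ for its ANOVA decomposition (Efron and Stein, 1981), and put $V_k(X)=\sum_{|A|=k}E|X_A|^2$.

Let $Z'$ be an independent copy of $Z$. For $\omega\subseteq[n]$, let $Z^\omega$ use $Z'_j$ for $j\in\omega$ and $Z_j$ otherwise, and write $\omega_j=1\{j\in\omega\}$. Define
$$D_jX=X-E[X\mid Z_i,\ i\neq j]=\sum_{A\ni j}X_A,\qquad d_jX=X(Z)-X(Z^{\{j\}}).$$
Let $DX=(D_jX)_j$ and $dX=(d_jX)_j$. Then $E[dX\mid Z]=DX$, $E|dX|^2=2E|DX|^2$, and $V_k(DX)=kV_k(X)$.

For a family of vectors $x=(x_j)$, let $\|x\|_\infty=\max_j|x_j|$ and $\|x\|_{op}=\sup_{|w|\le1}|\sum_jw_jx_j|$. We call a sequence of statistics $X$

- *smooth* if $\sum_{k\ge0}R^kV_k(X)$ is bounded for some $R>1$;
- *diffuse* if it is smooth and $E\|dX\|_\infty^2\to0$;
- *flat* if it is smooth and $E\|dX\|_{op}^2\to0$.

Each class is a vector space, and $D$ preserves smoothness.

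In Sections 5 and 6 and Appendix A, we normalize so that $Et^*=0$ and $V=1$. We put $F=\hat\theta_{[n]}$, $H=(D_iD_jF)_{i,j}$ and $V_k=V_k(F)$. Note that $H_{ii}=D_iF$. Write $(n)_k$ for the falling factorial. The next two lemmas are proved in Appendix A.

**Lemma 10.** *Assume (A1), and let $m_+=\lfloor p_nn\rfloor$. Then $V_k=0$ for $k>m_+$, and for large $n$,*
$$\sum_{k\le m_+}\frac{(n)_k}{(m_+)_k}V_k\le2p_n^{-\kappa},\qquad\sum_kp^{-k}V_k\le4p^{-\kappa}. \tag{6}$$
*In particular, $F$ is smooth. Moreover, $E(\hat\theta-F)^2+E|\hat\Delta-DF|^2+E|\hat H-H|^2\to0$.*

**Lemma 11.** *Let $X$ be smooth.*

*(i) $X$ is diffuse if and only if $E\|DX\|_\infty^2\to0$, and flat if and only if $E\|DX\|_{op}^2\to0$.*

*(ii) If $X$ is diffuse, then so are $DX$ and $\tilde X=\sum_{A\neq\emptyset}X_A/|A|$. The same is true of flatness.*

*(iii) If $X$ is flat, then $|X|^2-E|X|^2\to0$ in $L^1$.*

Under (A1), it follows that (A2) says that $F$ is diffuse, and that (c) says that $DF$ is flat. Also,
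$$E\big|\hat V_J-|DF|^2\big|\to0,\qquad 1-o(1)\le E|DF|^2=\sum_kkV_k\le C. \tag{7}$$

### 5.2 From Polynomials to Statistics

**Lemma 12.** *Let $X$ be diffuse, let $c_n$ be constants, and let $\epsilon_n\to0$.*

*(i) The sequence $|X|^2$ is uniformly integrable.*

*(ii) If $\liminf P(|q(X)-c_n|\le\epsilon_n)>0$, then $q(X)-c_n\to_p0$.*

*(iii) If $X$ is real-valued and $|dX|-c_n\to_p0$, then $DX$ is flat.*

*Proof.* Given $(Z,Z')$, let $h$ be the multilinear polynomial with $h(x)=X(Z^{\{j:x_j=-1\}})$ on $\{\pm1\}^n$. Swapping $Z_j$ with $Z_j'$ preserves the law of $(Z,Z')$. Unconditionally, then, $h(\xi)$ and $h(-\xi)$ are independent copies of $X$.

The variables $X_A(Z^\omega)$ with $\omega\subseteq A$ are orthogonal for distinct $(A,\omega)$, and
$$h_B=\sum_{A\supseteq B}2^{-|A|}\sum_{\omega\subseteq A}(-1)^{|\omega\cap B|}X_A(Z^\omega).$$
Also $I(h)\le E_\xi\max_j|\partial_jh(\xi)|^2$. It follows that
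$$EN_{2R-1}(h)=\sum_kR^kV_k(X)\le C,\qquad EI(h)\le E\|dX\|_\infty^2\to0 . \tag{8}$$

Propositions 7 and 8 hold uniformly over classes of the form $\{N_{2R-1}\le C',\ I\le\tau_n\}$ with $\tau_n\to0$, since otherwise the worst cases would form a counterexample. For Proposition 7, we also require of the class that $E_\xi\min(1,\big||\nabla f(\xi)|-c_n\big|)\le\tau_n$. By (8) and Markov's inequality, we may therefore apply both propositions to the random polynomial $h$ and then average over $(Z,Z')$. In (ii) and (iii), the constants $c_n$ are bounded by tightness.

(i) Apply Corollary 9 to $\mu=E_\xi|h(\xi)|^2$. The first term of the bound has mean $O(\eta)$, and the second has mean $o(1)$. The third is bounded in $L^2$, by Jensen's inequality and the independence of $h(\xi)$ and $h(-\xi)$. So $\mu$ is uniformly integrable. The event $\{N_{2R-1}(h)>C'\}$ thus contributes uniformly little to $E|h(\xi)|^2$ when $C'$ is large. On its complement, uniform integrability follows from (4).

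(ii) By independence, Proposition 8 gives
$$P\big(|q(X)-c_n|\le\epsilon_n\big)\;P\big(|q(X)-c_n|\ge\eta\big)\to0 .$$

(iii) Let $d^2X$ be the matrix with zero diagonal and off-diagonal entries
$$X(Z)-X(Z^{\{i\}})-X(Z^{\{j\}})+X(Z^{\{i,j\}}).$$
The pair $(|\nabla h(\xi)|,\|\nabla^2h(\xi)\|_{op})$ has the law of $(|dX|/2,\|d^2X\|_{op}/4)$. By Proposition 7, $\|d^2X\|_{op}\to_p0$. It is bounded in $L^2$, so it also tends to zero in $L^1$. Now
$$DDX=E[d^2X\mid Z]+\operatorname{diag}(DX), \tag{9}$$
and so $\|DDX\|_{op}\to_p0$. By Lemma 11(ii), $DDX$ is diffuse, so part (i) upgrades this to convergence in $L^2$. Lemma 11(i) concludes the proof. ∎

### 5.3 Proof of Theorem 1

**(c) implies (a) and (b).** Since $\|DF\|_\infty\le\|H\|_{op}$, condition (A2) holds. Stability follows from Lemma 11(iii) and (7). Then $\hat V_J\ge1-o_p(1)$, and so $\hat\lambda\to_p0$.

**(b) implies (c).** As $\hat V_J$ is tight, $\|H\|_{op}\to_p0$. Since $F$ is diffuse, so is $H$. Lemma 12(i) gives $E\|H\|_{op}^2\to0$.

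**(a) implies (c).** By (7) and Lemma 12(iii), it suffices to show that $|dF|^2-2|DF|^2\to_p0$.

Fix $\eta>0$, and let $\chi$ clip its argument to $[-\eta,\eta]$. Put $a_j=D_j\chi(D_jF)$ and $a_j'=a_j(Z^{\{j\}})$. Since $D_j$ is an orthogonal projection and $|DF|^2$ is uniformly integrable,
$$E|DF-a|^2\le E\big[|DF|^2\,1\{\|DF\|_\infty>\eta\}\big]\to0 .$$
Since $d_jF=D_jF-(D_jF)(Z^{\{j\}})$, we get
$$|dF|^2-2|DF|^2=\sum_jy_j+o_p(1),\qquad y_j=(a_j-a_j')^2-2a_j^2 .$$

Regard the pairs $(Z_l,Z_l')$ as the independent variables, and write $\operatorname{Var}_l$ for the variance over the $l$th pair. Given the other pairs, $a_j$ and $a_j'$ are i.i.d. and centered, so $y_j$ has conditional mean zero. Its ANOVA components $y_{j,A}$ therefore vanish unless $j\in A$. By Cauchy–Schwarz,
$$E\Big(\sum_jy_j\Big)^2\le\sum_{j,A}|A|\,Ey_{j,A}^2=\sum_{j,l}E\operatorname{Var}_l(y_j)\le C\eta^2\sum_{j,l}E\operatorname{Var}_l(a_j)\le C\eta^2E|H|^2 .$$
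The second inequality uses $|a_j|,|a_j'|\le2\eta$. The last holds because $D_j$ commutes with $D_l$ and $\chi$ is 1-Lipschitz. Now let $\eta\to0$.

**(c) implies (d).** Let the $\omega_j$ be independent Bernoulli$(\delta)$ variables. Let $Y$ be a fixed linear combination of $F(Z)$ and $F(Z^\omega)$, centered. As a function of the i.i.d. triples $(Z_j,Z_j',\omega_j)$, $Y$ is smooth and $DY$ is flat.

By Lemma 11(ii), $D\tilde Y$ is flat too. By Lemma 11(iii) and polarization, $\langle DY,D\tilde Y\rangle$ differs from its mean $EY^2$ by $o(1)$ in $L^1$. Also, $|DY||D\tilde Y|$ is uniformly integrable.

Let $\psi(y)=e^{iuy}$. We have $Y=\sum_jD_j\tilde Y$. Moreover $E[D_j\tilde Y\,\psi(Y-D_jY)]=0$, because $Y-D_jY$ does not depend on the $j$th triple. By Taylor's theorem,
$$\big|E[Y\psi(Y)]-E[\psi'(Y)\langle DY,D\tilde Y\rangle]\big|\le C_uE\big[|DY||D\tilde Y|\min(1,\|DY\|_\infty)\big]\to0 .$$
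Along a subsequence on which $EY^2\to\sigma^2$ and $Y$ converges in law, the limiting characteristic function thus satisfies $\phi'(u)=-\sigma^2u\phi(u)$. The limit is $N(0,\sigma^2)$. Condition (d) follows from Lemma 10 and the Cramér–Wold device.

**(d) implies (c).** With $\omega$ as above, put
$$W_\delta=\delta^{-1/2}\big(F(Z)-F(Z^\omega)\big),\qquad W_\delta'=\delta^{-1/2}\sum_j(\omega_j-\delta)\,d_jF .$$
Given $\omega$, the contributions of different $F_A$ to $\sqrt\delta\,(W_\delta-W_\delta')$ are orthogonal. If $|\omega\cap A|\le1$, the contribution of $F_A$ is $\delta\sum_{j\in A}d_jF_A$. The remaining case has probability at most $|A|^2\delta^2$, and conditional second moment at most $(2|A|+2)^2EF_A^2$. Therefore
$$E(W_\delta-W_\delta')^2\le C\delta\sum_kk^4V_k\le C\delta . \tag{10}$$

It suffices to prove (c) along a further subsequence of any given subsequence. We may thus assume that $|dF|^2\Rightarrow Q$, and that $W_\delta\Rightarrow N(0,\sigma_\delta^2)$ for every rational $\delta$. Here $\sigma_\delta\le C$, since $EW_\delta^2\le2\sum_kkV_k$. As $F\Rightarrow N(0,1)$ and $EF^2\to1$, the sequence $F^2$ is uniformly integrable. So is $W_\delta^2$, for each fixed $\delta$.

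We first show that $F$ is diffuse. Let $j^*$ maximize $|d_jF|$. Jensen's inequality, conditional on $(Z,Z',\omega_{j^*})$, gives for every $\Lambda>0$
$$E(|W_\delta'|-\Lambda)_+^2\ge\delta\,E\big(\delta^{-1/2}(1-\delta)\|dF\|_\infty-\Lambda\big)_+^2 .$$
Together with (10), this yields
$$(1-\delta)\limsup_n\big(E\|dF\|_\infty^2\big)^{1/2}\le(\Lambda+C)\sqrt\delta+\big(E(C|G_1|-\Lambda)_+^2\big)^{1/2},$$
where $G_1\sim N(0,1)$. Letting $\delta\to0$ and then $\Lambda\to\infty$ shows that $F$ is diffuse.

Given $(Z,Z')$, the variable $W_\delta'$ is now a sum of independent, uniformly small terms. Its characteristic function therefore tends to $Ee^{-u^2(1-\delta)Q/2}$. By (10),
$$\big|Ee^{-u^2(1-\delta)Q/2}-e^{-u^2\sigma_\delta^2/2}\big|\le C|u|\sqrt\delta .$$
Let $\delta\to0$ along a sequence on which $\sigma_\delta$ converges. Then $Q$ has the Laplace transform of a constant, and Lemma 12(iii) gives (c). ∎

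### 5.4 Proof of Theorem 2 and Corollary 3

Under (A1) and (A2), the statistics $F$, $DF$ and $H$ are diffuse.

Consider the first hypothesis of Theorem 2. On the event $\{\hat\lambda\le\epsilon_n\}$,
$$\|H\|_{op}\le\epsilon_n\hat V_J^{1/2}+|\hat H-H|,$$
and the right side is $o_p(1)$. By (5), there is $\epsilon_n'\to0$ with $\liminf P(\operatorname{tr}H^4\le\epsilon'_n)>0$. Lemma 12(ii) gives $\|H\|_{op}\to_p0$, and Lemma 12(i) then gives (c).

Under the second hypothesis, (7) and Lemma 12(ii) give $|DF|^2-c_n\to_p0$. By Lemma 12(i), $E|DF|^2-c_n\to0$, and so (a) holds. This proves Theorem 2.

Suppose that Corollary 3 fails. Then, along some subsequence and for some $\epsilon_n\to0$, the probability in the corollary tends to a limit above $\alpha$. Theorem 2 applies along this subsequence. Thus $\hat\theta\Rightarrow N(0,1)$ and $\hat V_J\ge1-o_p(1)$, so the limit is at most $\alpha$, a contradiction. ∎

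## 6. Correcting the Sampling Bias

This section proves Theorem 4. The jackknife weights $V_k$ by $k$. We show that a little bag weights it by $r_l^{-k}-1$, and that the combination (2) makes the resulting weights nearly one.

### 6.1 The Limit of One Little-Bag Estimate

Fix $r=r_l$. The Monte Carlo errors $\hat\theta_T^b-\hat\theta_T$ and $\hat\theta^b-\hat\theta$ have second moments at most $2v/b\to0$. By Lemma 10, we may therefore replace $\hat\theta_T^b-\hat\theta^b$ by $\hat\theta_T-F$.

Next, compare $\hat\theta_T$, as given by (12) in Appendix A, with $F^T=\sum_{A\subseteq T}r^{-|A|}F_A$. In $F^T$ we use the set $T$ as originally drawn. Let $k_0\ge\kappa$. By (6), the terms of $\hat\theta_T$ with $|A|>k_0$ have second moment, given $T$,
$$\sum_{k_0<k\le m_+}\frac{(n)_k}{(|T|)_k}V_k\le2p_n^{-\kappa}\Big(\frac{2p_n}{p+r_0}\Big)^{k_0}\le2p^{-\kappa}\gamma^{k_0}.$$
Those of $F^T$ have second moment at most $4p^{-\kappa}(p/r)^{k_0}$. For $|A|\le k_0$, the coefficients of $F_A$ in the two sums are bounded, and their difference tends to zero in probability, uniformly in $A$. Hence $E(\hat\theta_T-F^T)^2\to0$.

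Write $D_B=\prod_{j\in B}D_j$ and $\Gamma_k=\sum_{|B|=k}(D_BF)^2$. These are iterated jackknife sums, as in Houdré (1997). Expanding the product gives
$$F^T-F=\sum_{B\ne\emptyset}D_BF\prod_{j\in B}\Big(\frac{1\{j\in T\}}r-1\Big),\qquad E\big[(F^T-F)^2\mid Z\big]=\sum_{k\ge1}(r^{-1}-1)^k\,\Gamma_k .$$
We have $E\Gamma_k=\sum_j\binom jkV_j$, so $\sum_k(p^{-1}-1)^kE\Gamma_k\le4p^{-\kappa}$. The terms with $|B|>k_0$ are thus uniformly small in $L^2$ when $k_0$ is large.

For the remaining terms, (4) shows that the square of their sum has conditional variance $O_p(1)$ given $Z$. Its average over $L\to\infty$ bags is therefore within $o_p(1)$ of its conditional mean.

Finally, $D_j^2=D_j$, so $\Gamma_k$ is a fixed linear combination of $|DF|^2,\dots,|D^kF|^2$. Each of $DF,\dots,D^kF$ is flat, so $\Gamma_k-E\Gamma_k\to0$ in $L^1$ by Lemma 11. We conclude that
$$\hat J_l=\sum_{k\ge1}(r_l^{-k}-1)V_k+o_p(1). \tag{11}$$

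### 6.2 The Extrapolation Error

Let $e_k=1-\sum_lw_l(r_l^{-k}-1)$. Summing geometric series and using partial fractions, we find for complex $|x|<r_0$ that
$$\sum_{k\ge1}e_kx^k=\frac x{1-x}\Big(1+\sum_{l=1}^K\frac{w_l(1-r_l)}{x-r_l}\Big)=\frac x{1-x}\prod_{l=1}^K\frac{x-p}{x-r_l}.$$
On the circle $|x|=p$, each ratio $|x-p|/|x-r_l|$ is largest at $x=-p$, where it is at most $\gamma$. Cauchy's estimate gives $|e_k|\le\frac p{1-p}\gamma^Kp^{-k}$.

By (11), $\hat V_K=\sum_{k\ge1}(1-e_k)V_k+o_p(1)$. Since $\sum_{k\ge1}V_k\to1$, the bound in Theorem 4 follows from (6). Consistency for slowly growing $K$ follows by a diagonal argument. Coverage then follows from Theorem 1 and $E(\hat\theta^b-\hat\theta)^2\to0$. ∎

## 7. Conclusion

For bagged predictors satisfying the correlation condition (A1) and the Lindeberg condition (A2), a stable jackknife and jointly Gaussian predictions are the same property. That property obeys a zero–one law, so it can be detected from one training set, and it allows the variance to be estimated consistently. None of this requires honesty, small subsamples or approximate linearity.

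The results are asymptotic. They give no finite-sample threshold for $\hat\lambda$ and no rate for $K$, and the weights in (2) can be large. The diagnostic is defined for the infinite forest, and it does not test (A1) or (A2). We have also not determined when pointwise predictions of greedy forests with several features satisfy these conditions and have a stable jackknife. Under (A1) and (A2), Theorem 1 reduces their central limit theorem to a law of large numbers for $\hat V_J$.

## Appendix A. Proofs of the ANOVA Lemmas

**Proof of Lemma 10.** Let $\pi_m=P(M=m)$ and $\pi_m'=P(M=m\mid M\le pn)$. Given $M=m$, the set $S$ is uniform, and $E[t^*\mid Z,S]=g_m(Z_S)$ for a symmetric kernel $g_m$. With $v_m=Eg_m^2$, we have $\sum_m\pi_mv_m\le v\le p_n^{-\kappa}$.

Let $U_m(T)$ be the average of $g_m$ over the $m$-subsets of $T$, and put $U_m=U_m([n])$. Then $\hat\theta=\sum_m\pi_mU_m$ and $\hat\theta_T=\sum_m\pi_m'U_m(T)$. A fixed $k$-subset of $T$ lies in a fraction $(m)_k/(|T|)_k$ of the $m$-subsets of $T$. Hence
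$$V_k(U_m)=\frac{(m)_k}{(n)_k}V_k(g_m),\qquad\hat\theta_T=\sum_{A\subseteq T}\frac{(n)_{|A|}}{(|T|)_{|A|}}F_A . \tag{12}$$

*Comparing $\hat\theta$ and $\hat\Delta$ with (1).* Under subsampling, $\hat\theta=F$ and $\hat\Delta_i=\hat H_{ii}$. Under the bootstrap, $v$ is bounded and $EM/n\to1-e^{-1}<p$. The bounded differences inequality gives $\operatorname{Var}M=O(n)$ and $P(M>pn)\le e^{-cn}$. By the Minkowski and Cauchy–Schwarz inequalities,
$$E(\hat\theta-F)^2\le v\,E(1-\pi'_M/\pi_M)^2\to0 .$$
Given $i\notin S$, the law of $M$ is $\pi''_m=\pi_m(n-m)/(n-EM)$. The average over $i$ of $U_m([n]\setminus\{i\})$ is $U_m$. With $u_{m,i}=U_m-U_m([n]\setminus\{i\})$, we thus have
$$\hat\Delta_i-\hat H_{ii}=\sum_{m<n}(\pi_m''-\pi_m')u_{m,i},\qquad\sum_iEu_{m,i}^2=\sum_{k\le m}\frac{kn}{n-k}V_k(U_m).$$
The last sum is at most $Cv_m$ for $m\le pn$, and at most $n^2v_m$ for all $m<n$. Therefore
$$\sum_iE(\hat\Delta_i-\hat H_{ii})^2\le v\,E\Big[\Big(\frac{\pi_M''-\pi_M'}{\pi_M}\Big)^2\big(C+n^21\{M>pn\}\big)\Big]\to0 .$$

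*The bounds (6).* By (12) and convexity, the first sum in (6) is at most $\sum_m\pi_m'v_m\le2v$. In the second sum, the terms with $k\le\kappa$ contribute at most $p^{-\kappa}EF^2\le2p^{-\kappa}$. For $\kappa<k\le m_+$,
$$p^{-k}\le p^{-\kappa}p_n^{\kappa-k}\le p^{-\kappa}p_n^{\kappa}\,\frac{(n)_k}{(m_+)_k},$$
so these terms also contribute at most $2p^{-\kappa}$.

*Comparing $\hat H$ with $H$.* Let $|A|=k\le pn$. By (12), the coefficient of $F_A$ in $\hat H_{ij}-H_{ij}$ is
$$0,\qquad-\frac k{n-k},\qquad\text{or}\qquad\frac{k(k+1)}{(n-k)(n-k-1)},$$
according as $\{i,j\}\setminus A$ has zero, one or two elements. The last two cases cover at most $(2k+1)n$ and $n^2$ pairs $(i,j)$, respectively. Thus $E|\hat H-H|^2\le Cn^{-1}\sum_kk^4V_k\to0$. Since $H_{ii}=D_iF$, this also gives $E|\hat\Delta-DF|^2\to0$. ∎

**Proof of Lemma 11.** Let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_{op}$. Each has the form $\sup_w|\sum_jw_jx_j|$, over the unit ball of $\ell^1$ or of $\ell^2$. Each is at most $|x|$, and neither increases when some $x_j$ are set to zero. Let the $\omega_j$ be independent Bernoulli$(\delta)$ variables.

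(i) Jensen's inequality gives $E\|DX\|^2\le E\|dX\|^2$. For the converse, write $d_jX=D_jX-y_j$ with $y_j=(D_jX)(Z^{\{j\}})$, and put
$$y_j'=\delta^{-1}E_\omega\big[\omega_j(D_jX)(Z^\omega)\big]=E_\omega\big[(D_jX)(Z^{\omega\cup\{j\}})\big].$$
The first expression gives $E\|y'\|^2\le\delta^{-2}E\|DX\|^2$. The second gives $E|y-y'|^2\le2\delta\sum_kk^2V_k(X)$. Let $n\to\infty$ and then $\delta\to0$.

(ii) Form $Z''$ from $Z$ by replacing the coordinates in $\omega$ with fresh draws, independent of $Z'$. Let
$$P_\delta X=E[X(Z'')\mid Z]=\sum_A(1-\delta)^{|A|}X_A .$$
Let $x_j$ be $(1-\omega_j)$ times $d_jX$ evaluated at $(Z'',Z')$, so that $E\|x\|^2\le E\|dX\|^2$. Conditioning on $\omega_i=1$ integrates out $Z_i$, so $D_iP_\delta X=E[(1-\omega_i/\delta)X(Z'')\mid Z]$. Hence, for all $i$ and $j$,
$$d_jP_\delta X=E[x_j\mid Z,Z'],\qquad d_jD_iP_\delta X=E[(1-\omega_i/\delta)\,x_j\mid Z,Z'] .$$

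The variables $1-\omega_i/\delta$ are orthogonal, with second moments at most $1/\delta$. Bessel's inequality, applied to $\sum_jw_jx_j$, gives $E\|dDP_\delta X\|^2\le\delta^{-1}E\|dX\|^2$. Also,
$$E|dD(X-P_\delta X)|^2\le2\delta^2\sum_kk^4V_k(X).$$
Letting $n\to\infty$ and then $\delta\to0$ proves the claim for $DX$.

For $\tilde X$, note that $d\tilde X=\int_0^1(1-\delta)^{-1}(dP_\delta X)\,\mathrm d\delta$ and
$$E\|dP_\delta X\|^2\le\min\big\{E\|dX\|^2,\ C(1-\delta)^2\big\}.$$
The claim follows from Minkowski's inequality and dominated convergence.

(iii) By convexity, $d_j|X|\le\langle d_jX,X/|X|\rangle$, where $X/|X|$ is read as $0$ if $X=0$. The Efron–Stein inequality then gives
$$\operatorname{Var}|X|\le\sum_jE(d_j|X|)_+^2\le E\|dX\|_{op}^2\to0 .$$
Since $E|X|^2$ is bounded, the claim follows. ∎

## Appendix B. Details of the Examples

**The forest of Section 3.1.** A fully grown tree on one feature is the nearest-neighbor rule on the in-bag points. Thus $t^*=\sum_{i\in S}\ell_iY_i$, where $\ell_i$ is the length of the leaf containing $X_i$. Except at the two ends, $\ell_i$ is the mean of the two adjacent gaps.

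Consider two trees with $(1+o(1))p_0n$ in-bag points each, of which a fraction tending to $\nu$ is shared. At a shared point, the two right gaps, multiplied by $p_0n$, converge with all moments to a pair with survival function
$$\exp\{-\nu\max(a,a')-(1-\nu)(a+a')\}.$$
This pair has unit means and product moment $2/(2-\nu)$. In the limit, the left gaps are an independent copy. So $n$ times the covariance of the two trees tends to
$$\frac{\nu}{p_0}\Big(\frac12+\frac1{2-\nu}\Big).$$

Taking $\nu=1$ gives $nv\to3/(2p_0)$. If two training sets share each observation independently with probability $y$, then $\nu=p_0y$, and so
$$n\sum_{k\ge1}y^kV_k(\hat\theta)\to y\Big(\frac12+\frac1{2-p_0y}\Big),\qquad0\le y\le1 .$$
At $y=1$ this gives the limits of $nV$ and $\rho$, so (A1) holds. By Lemma 10, the corresponding series for $F$ has the same limit and is bounded on $|y|\le3/2$. We may therefore differentiate the limit. The derivative at $0$ gives the first-order variance, and by (7) the derivative at $1$ gives $\lim nE\hat V_J$.

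To check (c), put $\ell=(\log n)^2/n$ and consider one tree together with the copy $Z'$. Outside an event of probability $O(n^{-10})$:

- all responses are at most $\log n$ in absolute value;
- every subinterval of $[0,1]$ of length $\ell$ contains at least three in-bag points;
- every such subinterval contains $O(\log^2n)$ of the $2n$ points $X_i,X_i'$.

The tree's value at $x$ is then determined by the points within distance $\ell$ of $x$, even after two replacements. So the entries of $dt^*$ and $d^2t^*$ are $O(\ell\log n)$, and each row of $d^2t^*$ has $O(\log^2n)$ non-zero entries. This gives
$$\|d^2t^*\|_{op}+\|dt^*\|_\infty=O(n^{-1}\log^5n).$$
On the exceptional event, the left side is at most $Cn$ times the largest absolute response. Averaging over $S$ and using (9), we get $E\|H\|_{op}^2=o(1/n)=o(V)$. By Lemma 10, this is (c).

**The polynomials of Section 3.2.** Given $h$, let $g$ be the polynomial with $Eg(x+G)=h(x)$, and set $t^*=g(\sqrt n\,\bar Z^*)$. Put $x_n=\sqrt n\,\bar Z$. Given the data, the first two cumulants of $\sqrt n\,\bar Z^*$ are $x_n$ and $1-x_n^2/n$. The $j$th is $n^{1-j/2}$ times a fixed polynomial in $x_n/\sqrt n$. Hence
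$$\hat\theta=h_n(x_n),\qquad\hat\theta_{(-i)}=h_n\Big(\frac{nx_n-\sqrt n\,Z_i}{n-1}\Big),$$
where the $h_n$ are polynomials of bounded degree whose coefficients converge to those of $h$.

This gives (3), with convergence of all moments, and $E\max_i\hat\Delta_i^2=O(1/n)$. Also $\rho\to\operatorname{Var}h(G)/\operatorname{Var}g(\sqrt2\,G)>0$. For $h(x)=x^2$, the limiting coverage is $P(|G^2-1|\le2z|G|)\approx0.81$ at $z=1.96$.

**Proof of Proposition 5.** Let $h^{(j)}$, $j\ge2$, be the partial sums of the Hermite expansion of $|x|$. Then $h^{(j)}(G)\to|G|$ and $(h^{(j)})'(G)\to\operatorname{sign}G$ in $L^2$. Use the construction above with $h=h^{(j)}$.

For each fixed $j$, the correlation $\rho$ has a positive limit, and so it eventually exceeds $\rho_n$. Now let $j\to\infty$ slowly enough with $n$. Then $\rho\ge\rho_n$ for large $n$, condition (A2) holds, and $\hat V_J\to1$ in $L^1$, so (a) holds. However, $\hat\theta\Rightarrow|G|$ with convergence of second moments. ∎
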